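\documentclass[12pt]{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage[onehalfspacing]{setspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\Rev}{\text{\normalfont\textsc{Rev}}}
\newcommand{\SRev}{\text{\normalfont\textsc{SRev}}}
\newcommand{\BRev}{\text{\normalfont\textsc{BRev}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{The Exact Guarantee of Selling Many Goods Separately}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For every sufficiently large $k$, we determine exactly the fraction of the optimal revenue that is guaranteed by selling $k$ independent goods separately to one additive buyer. Among all independent goods, whether or not they are regular or identically distributed, the worst case is attained by $k$ equal-revenue goods sold as one bundle. The guaranteed fraction is thus $1/(\ln k-\ln\ln\ln k-\gamma+o(1))$, where $\gamma$ is Euler's constant. The best previous guarantee was $1/(\ln k+\gamma+o(1))$.
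\end{abstract}

\tableofcontents

\section{Introduction}

A seller of one good can do no better than to post a price (Myerson 1981). With several goods this is false, even when there is a single buyer whose values are additive and independent. The optimal mechanism may then involve bundles and lotteries, and no explicit description of it is known. Many sellers nevertheless post one price for each good. How much can this cost them?

Hart and Nisan (2017) measure the cost by the \emph{guaranteed fraction of optimal revenue} (\textsc{gfor}): the infimum, over all $k$ independent goods, of the separate revenue divided by the optimal revenue. They also give a bad example. Let $V_1,\dots,V_k$ be independent \emph{equal-revenue} goods, which means that $\PP[V_i\geq t]=1/t$ for all $t\geq1$. Sold separately, they yield $1$ per good. Sold as a bundle, they yield
\begin{equation}
\beta_k:=\frac1k\,\sup_{p\geq0}\;p\cdot\PP[V_1+\dots+V_k\geq p] \label{eq:beta}
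\end{equation}
per good. The \textsc{gfor} is therefore at most $1/\beta_k$, which is about $78\%$ for two goods and of order $1/\ln k$ in general. The question is whether anything worse can happen.

There is a natural reason to think not. A good whose one-good revenue is $r$ is first-order stochastically dominated by $rV_1$, so equal-revenue goods are the most valuable goods with given separate revenues. Hart and Reny (2019) use this observation to bound the revenue of \emph{monotonic} mechanisms. It does not apply to general mechanisms, because higher values may lead to a lower optimal revenue (Hart and Reny 2015). A distribution with gaps in its support gives up some value, but it also frees the seller from the incentive constraints of the missing types. Moreover, even for equal-revenue goods one must exclude every menu of lotteries that might improve on the bundle. We overcome both obstacles when the number of goods is large.

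\begin{quote}
\noindent\textbf{Main Result.} \emph{There is an integer $k_0$ such that, for every $k\geq k_0$ and any $k$ independent goods, separate selling yields at least the fraction $1/\beta_k$ of the optimal revenue. For $k$ independent equal-revenue goods it yields exactly this fraction. Furthermore,}
\[
\beta_k=\ln k-\ln\ln\ln k-\gamma+o(1).
\]
\end{quote}

\noindent The formal statement is Theorem \ref{th:main}.

The result is an equality for each $k\geq k_0$, with no error term, and it assumes nothing about the distributions except independence. For these $k$, the \textsc{gfor} does not change if the goods are required to be regular or identically distributed, or if the benchmark is restricted to deterministic or monotonic mechanisms. The threshold $k_0$ is an absolute constant, but the one that our proof gives is enormous, since the proof needs $\ln\ln k$ to be large. We do not settle whether the formula also holds for small $k$, such as $k=3$.

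\subsection{Some Related Work}

For $k$ independent goods, the ratio of the optimal revenue to the separate revenue was bounded by $O(\ln^2k)$ in Hart and Nisan (2017), by $O(\ln k)$ in Li and Yao (2013), and by $\ln k+3$ in Babaioff, Immorlica, Lucier, and Weinberg (2020). The best bound that we know of is the harmonic number $H_k=\ln k+\gamma+o(1)$, due to Giannakopoulos and Hahn (2026). Our result shows that the difference between $H_k$ and the true worst-case ratio tends to infinity.

For two goods, Hart and Nisan (2017) show that bundling is optimal in the equal-revenue example. Hart and Reny (2019), whose paper is our starting point, prove a guarantee of $62\%$, and of $73\%$ for regular goods. The value $1/\beta_2$ is shown to be exact against deterministic mechanisms by Babaioff, Nisan, and Rubinstein (2018), and for identically distributed goods by Giannakopoulos and Hahn (2026). The latter ask whether distributions of the equal-revenue kind remain extremal for more goods. We are not aware of an earlier determination of the \textsc{gfor} for any $k\geq3$. For a different problem, that of competition complexity, Derakhshan, Ryu, Weinberg, and Xue (2024) show that truncated equal-revenue goods are the worst case.

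Several of our tools come from earlier work. The change of units and the continuity of the revenue are from Hart and Reny (2019). The decomposition into discrete equal-revenue distributions is the market segmentation of Bergemann, Brooks, and Morris (2015). Certifying optimality by a flow on the type space is a standard method; see Haghpanah and Hartline (2014) and Daskalakis, Deckelbaum, and Tzamos (2017). Our treatment of the buyer's highest value follows the flow of Cai, Devanur, and Weinberg (2016). Huang (2026) works, as we do, with total value minus buyer payoff, and charges its variation to the unallocated value. What is new here is a flow that is exactly tight for equal-revenue goods and that remains valid when their values are rounded down in an arbitrary way.

\subsection{Organization of the Paper}

Section \ref{s:prelim} sets up the model and reduces the problem to rounded equal-revenue goods. Section \ref{s:overview} explains the idea of the proof. Section \ref{s:ic} derives the consequences of incentive compatibility that we use. Section \ref{s:flow} bounds the revenue up to one term (Proposition \ref{p:flow}), and Section \ref{s:u} bounds that term (Proposition \ref{p:u}). Section \ref{s:complete} combines the two. Appendix \ref{s:appendix} proves the one-dimensional estimates.

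\section{Preliminaries\label{s:prelim}}

\subsection{The Model}

We use the notation of Hart and Reny (2019). A seller with no costs offers $k$ goods to one risk-neutral buyer with additive values. The buyer privately knows the realization $x\in\mathbb{R}_+^k$ of a random valuation $X=(X_1,\dots,X_k)$. The goods are \emph{independent} if the $X_i$ are independent.

A \emph{mechanism} $\mu=(q,s)$ assigns to each $x$, in a Borel measurable way, allocation probabilities $q(x)\in[0,1]^k$ and a payment $s(x)\in\mathbb{R}$. The buyer's payoff is $b(x):=q(x)\cdot x-s(x)$. All mechanisms are required to be individually rational (IR), i.e., $b\geq0$, and incentive compatible (IC), i.e.,
\[
b(x')\geq b(x)+q(x)\cdot(x'-x)\quad\text{for all }x,x'.
\]
Put $R(\mu;X):=\E[s(X)]$. The optimal, separate, and bundled revenues are
\begin{gather*}
\Rev(X):=\sup_\mu R(\mu;X),\\
\SRev(X):=\sum_i\Rev(X_i),\qquad \BRev(X):=\Rev\Big(\sum_iX_i\Big).
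\end{gather*}
For one good, $\Rev(X_i)=\sup_{t\geq0}t\cdot\PP[X_i\geq t]$ (Myerson 1981). We need one more known fact, from Appendix A of Hart and Reny (2019).

\begin{proposition}
\label{p:lsc}If the $k$-good valuations $X^n$ converge in distribution to $X$, then $\liminf_n\Rev(X^n)\geq\Rev(X)$.
\end{proposition}

From now on $k$ is large. The letter $C$ denotes absolute constants, which may change from line to line. Neither these constants, nor the $o(\cdot)$ terms, nor the meaning of ``large'' depend on the goods or on the mechanism.

\subsection{Equal-Revenue Distributions}

The vector $V=(V_1,\dots,V_k)$ of independent equal-revenue goods has density $f(v):=\prod_iv_i^{-2}$ on $[1,\infty)^k$. Put $S(v):=\sum_iv_i$. Inside $\E$ and $\PP$, functions of $v$ are evaluated at $V$. Let $h_n$ be the density of $V_1+\dots+V_n$; it is continuous for $n\geq2$.

For $\theta>0$, let $M(\theta)$ be the mean of the \emph{tilted} distribution on $[1,\infty)$, whose density is proportional to $t^{-2}e^{-\theta t}$, and define\footnote{The function $tg_\theta(t)$ is the Stein kernel of the tilted distribution; see Stein (1986).}
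\[
g_\theta(t):=te^{\theta t}\int_t^\infty(\tau-M(\theta))\,\tau^{-2}e^{-\theta\tau}\,\dd\tau .
\]
The next two lemmas are proved in Appendix \ref{s:appendix}.

\begin{lemma}
\label{l:tilt}
\begin{description}
\item[(i)] $M(\theta)=\ln(1/\theta)-\gamma+o(1)$ as $\theta\to0$.
\item[(ii)] The function $g=g_\theta$ satisfies $g(1)=0$, $0\leq g\leq1/\theta$, $0<tg'(t)\leq1/\theta$, and
\begin{equation}
tg'(t)-g(t)=M(\theta)-t+\theta tg(t). \label{eq:ode}
\end{equation}
\item[(iii)] For $n\geq2$, the function $e^{-\theta\sigma}h_n(\sigma)$ is nonincreasing for $\sigma\geq nM(\theta)$.
\end{description}
\end{lemma}

Throughout the paper,
\[
\lambda:=\ln\ln k\qquad\text{and}\qquad L:=k/\lambda .
\]

\begin{lemma}
\label{l:price}For every large $k$ there is a price $p=k(\ln L-\gamma+o(1))$ such that
\begin{equation}
p\,h_k(p)=\PP[S\geq p] \label{eq:foc}
\end{equation}
and $p\cdot\PP[S\geq p]=p-o(k)$. In particular, $\PP[S\geq p]\geq1/2$.
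\end{lemma}

We fix this price $p$. Equation (\ref{eq:foc}) is the first-order condition for pricing the bundle.

\subsection{Rounded Goods and Change of Units}

A \emph{rounding} is a function $\psi(t)=\max\{\tau\in T:\tau\leq t\}$ on $[1,\infty)$, where $T$ is a finite set with $\min T=1$. A \emph{rounded good} is one that is distributed as $r\psi(V_1)$ for some $r\geq0$ and some rounding $\psi$. Every price in its support yields the revenue $r$, and so its one-good revenue is $r$.

\begin{lemma}
\label{l:reduce}Let $\beta>0$. Suppose that $\Rev(X)\leq k\beta$ whenever $X_i=r_i\psi_i(V_i)$, with roundings $\psi_i$ and numbers $r_i\geq0$ that sum to $k$. Then $\Rev(X)\leq\beta\,\SRev(X)$ for any $k$ independent goods.
\end{lemma}

\begin{proof}
By rescaling, the conclusion holds for any $k$ independent rounded goods.

We claim that every distribution $F$ with finite support $T\subset\mathbb{R}_+$ is a finite mixture of distributions of rounded goods whose revenues average to $\Rev(F)$. Following Bergemann, Brooks, and Morris (2015), use induction on $|T|$. The case $|T|=1$ is clear. If $0\in T$, split off the atom at $0$. Otherwise, let $F_T$ be the distribution of the rounded good with support $T$. If $F\neq F_T$, write $F=\omega F_T+(1-\omega)F'$ with $F'$ a distribution and $\omega$ as large as possible. The support of $F'$ is a proper subset of $T$. All prices in $T$ are optimal for $F_T$, so $\Rev(F)=\omega\Rev(F_T)+(1-\omega)\Rev(F')$. This proves the claim.

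Decompose each good in this way, independently of the others. Then $\SRev$ is the average of its values on the components, and so is $R(\mu;\cdot)$ for each $\mu$. The conclusion therefore holds for goods with finite supports.

For general $X$, put $X_i^n:=\min\{\lfloor nX_i\rfloor/n,\,n\}$. Since $X_i^n\leq X_i$, we have $\SRev(X^n)\leq\SRev(X)$. Now apply Proposition \ref{p:lsc}.
\end{proof}

In Sections \ref{s:overview}--\ref{s:u} we fix goods $X_i=r_i\psi_i(V_i)$ with $\sum_ir_i=k$, and a mechanism $\mu$. We measure good $i$ in units of $r_i$, so that the possible allocations of that good range from $0$ to $r_i$. For $v\in[1,\infty)^k$ let $x(v):=(r_i\psi_i(v_i))_i$, and define
\[
z_i(v):=r_i\,(1-q_i(x(v))),\qquad \pi(v):=\sum_ir_i\psi_i(v_i)-b(x(v)).
\]
Thus $z_i\in[0,r_i]$ is the amount of good $i$ that is \emph{withheld}, and $\pi$ is the total value minus the buyer's payoff. Both take finitely many values. The revenue is
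\begin{equation}
R(\mu;X)=\E\Big[\pi-\sum_i\psi_i(V_i)z_i\Big], \label{eq:R}
\end{equation}
and IC gives, for all $v$ and $v'$,
\begin{equation}
\pi(v')-\pi(v)\leq\sum_iz_i(v)\,(\psi_i(v_i')-\psi_i(v_i)). \label{eq:IC}
\end{equation}

\section{Overview of the Proof\label{s:overview}}

Our goal is the inequality $R(\mu;X)\leq p\cdot\PP[S\geq p]$. Suppose first that there is no rounding and that all $r_i=1$. For the bundle at price $p$ we then have $\pi=\min\{S,p\}$. A tight proof may therefore use the IR bound $\pi\leq S$ only where $S<p$. All other probability mass has to be moved down into that region, and the resulting drop in $\pi$ has to be paid for by the withheld value in (\ref{eq:R}). This value pays for a flow of $v_if(v)$ through $v$ in direction $i$. By (\ref{eq:foc}), this capacity is completely used up on the hyperplane $S=p$.

In a symmetric mechanism, goods with higher values are withheld less, so capacity can be transferred from low coordinates to higher ones. We use this to build an explicit flow that spreads out as $S$ rises above $p$ (Lemma \ref{l:div}). At a distance $o(k)$ above $p$ it uses only a small part of the capacity, and we end it there. The rest of the mass is brought to that level by nonlocal incentive constraints (Proposition \ref{p:u}).

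Rounding makes the transfers of capacity inexact, with errors proportional to the value lost in rounding. But the same loss also tightens the IR bound. The flow is designed so that errors arise only at values of order at most $L$, and so that their total is only $O(\lambda^{-1/2})$ times the gain from IR. Since the errors and the gain are both linear in the rounding loss, no error term remains, however fine or coarse the roundings are.

\section{Incentive Constraints after Rounding\label{s:ic}}

Relabeling the goods, which permutes the $r_i$, the $\psi_i$, and the coordinates of the mechanism together, preserves the revenue, (\ref{eq:R}), and (\ref{eq:IC}). Write $\langle\cdot\rangle$ for the average over the $k!$ relabelings, and put
\[
\Pi(v):=\langle\pi(v)\rangle,\qquad Z_i(v):=\langle z_i(v)\rangle,\qquad \delta(t):=\frac1k\sum_ir_i\,(t-\psi_i(t)).
\]
The function $\Pi$ is symmetric, and permuting the coordinates of $v$ permutes the $Z_i(v)$ in the same way. The function $\delta\geq0$ is the average \emph{rounding loss}. Since $0\leq z_i\leq r_i$,
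\begin{equation}
\big\langle(t-\psi_i(t))\,z_i(v)\big\rangle\leq\delta(t)\quad\text{for all }t,v,i. \label{eq:loss}
\end{equation}

\begin{lemma}
\label{l:ic}
\begin{description}
\item[(i)] $\Pi(v)\leq S(v)-\sum_i\delta(v_i)$.
\item[(ii)] $\Pi(v')-\Pi(v)\leq\sum_{i:\,v_i'>v_i}(v_i'-1)Z_i(v)$. In particular, $\Pi$ is nondecreasing.
\item[(iii)] If $v_j<v_i$, then
\begin{equation}
(v_i-v_j)(Z_i(v)-Z_j(v))\leq\delta(v_i)+\delta(v_j), \label{eq:swap1}
\end{equation}
and, for every $t\in[v_j,v_i]$,
\begin{equation}
(t-v_j)Z_i(v)\leq v_iZ_j(v)+\delta(t). \label{eq:swap2}
\end{equation}
\end{description}
\end{lemma}

\begin{proof}
Part (i) follows from IR and $\langle r_i\rangle=1$. Part (ii) follows from (\ref{eq:IC}), because $\psi_i$ is nondecreasing and $1\leq\psi_i(t)\leq t$.

For (iii), let $v'$ be $v$ with coordinates $i$ and $j$ interchanged, and let $d_l:=\psi_l(v_i)-\psi_l(v_j)$ for $l=i,j$. Adding (\ref{eq:IC}) in the two directions gives
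\[
d_iz_i(v)+d_jz_j(v')\leq d_jz_j(v)+d_iz_i(v').
\]
Interchanging the labels $i$ and $j$ shows that the two terms on the left have the same average, and so do the two terms on the right. Hence $\langle d_iz_i(v)\rangle\leq\langle d_jz_j(v)\rangle$. For $t\in[v_j,v_i]$ we have
\[
d_i\geq t-v_j-(t-\psi_i(t)),\qquad d_j\leq v_i-v_j+(v_j-\psi_j(v_j)),\qquad d_j\leq v_i .
\]
With (\ref{eq:loss}), the first two bounds at $t=v_i$ give (\ref{eq:swap1}), and the first and third give (\ref{eq:swap2}).
\end{proof}

On each line parallel to the $i$-th axis, $\Pi$ is a right-continuous step function with finitely many jumps. For a function $F$ we define $\int F\,\dd_i\Pi$ as follows: on each such line add up the jumps of $\Pi$, each multiplied by the value of $F$ at its location, and integrate the result over $v_{-i}$ with respect to Lebesgue measure. The next lemma gives the cost of a flow that exceeds the capacity $v_if$ by $G_if$.

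\begin{lemma}
\label{l:flux}For each $i$, let $G_i(v)\geq-v_i$ be bounded and vanish when $v_i$ is large. Assume that $G_i$ is Lipschitz in $v_i$ for almost every $v_{-i}$, and that $\partial_i(G_if)$ is integrable. Then
\begin{align*}
R(\mu;X)\leq{}&\E[\Pi]-\sum_i\int(v_i+G_i)f\,\dd_i\Pi\\
&+\sum_i\E[G_iZ_i]+\sum_i\int\delta(v_i)\,|\partial_i(G_if)|\,\dd v .
\end{align*}
\end{lemma}

\begin{proof}
Fix a labeling, an index $i$, and $v_{-i}$. Write $t=v_i$ and $F(t):=(t+G_i)f\geq0$. Let $t_0<t_1$ be consecutive values of $\psi_i$. On $[t_0,t_1)$ the function $z_i$ is constant, and by (\ref{eq:IC}) the jump of $\pi$ at $t_1$ is at most $(t_1-t_0)z_i$. Since $\partial_i(tf)=-f$,
\begin{align*}
(t_1-t_0)F(t_1)&=\int_{t_0}^{t_1}\big((t-t_0)F(t)\big)'\,\dd t\\
&=\int_{t_0}^{t_1}\big[\psi_i(t)f+G_if+(t-\psi_i(t))\,\partial_i(G_if)\big]\,\dd t .
\end{align*}
If $t_0$ is the largest value of $\psi_i$, there are no further jumps, and the same identity with $t_1\to\infty$ shows that the last integral is nonnegative. Multiplying by $z_i$, adding over the intervals, and integrating over $v_{-i}$, we get
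\[
\int F\,\dd_i\pi\leq\E[\psi_i(V_i)z_i]+\E[G_iz_i]+\int(v_i-\psi_i(v_i))\,z_i\,|\partial_i(G_if)|\,\dd v .
\]
Use this lower bound on $\E[\psi_i(V_i)z_i]$ in (\ref{eq:R}), average over the relabelings, and apply (\ref{eq:loss}).
\end{proof}

\section{Bounding the Revenue by a Flow\label{s:flow}}

\subsection{The Flow}

Put
\begin{gather*}
\alpha:=\frac{0.98}{L},\qquad\theta:=\frac{0.99}{L},\qquad\theta_+:=\frac{1.02}{L},\\
L_1:=\frac{1000}{\theta},\qquad w:=\frac{3\ln\lambda}{\alpha},\qquad\bar p:=p+w+\frac2\alpha .
\end{gather*}
The lengths $L$, $L_1$, and $w$ are all $o(k)$. By Lemmas \ref{l:tilt}(i) and \ref{l:price}, for large $k$ we have $2L_1\leq k/2$, $\bar p\leq k\ln k$, and
\begin{equation}
kM(\theta_+)\leq p-2L_1-L,\qquad (k-1)M(\theta)-\frac2\theta\geq\bar p+\frac{k}{200}. \label{eq:margins}
\end{equation}

Let $\zeta$ be the continuous function that equals $1$ on $[1,L_1]$, equals $0$ on $[2L_1,\infty)$, and is linear in between. With $g:=g_\theta$, put
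\[
a(t):=t\zeta(t),\qquad\varphi(t):=a(t)g(t).
\]
Then $|a'|\leq2$ and, by Lemma \ref{l:tilt}(ii), $|\varphi'|\leq2/\theta$. We write $a_i$ for $a(v_i)$, and similarly for the other functions.

We define the flow in dimension $n$, for both $n=k$ and $n=k-1$, with $f$ and $S$ referring to $n$ coordinates. On the region $S\leq\bar p$ let
\[
\Phi:=\sum_i\varphi_i,\qquad\rho:=\frac1\Phi\sum_ia_i,\qquad J_i:=(v_i-a_i+\rho\varphi_i)f,\qquad\kappa:=\frac1f\sum_i\partial_iJ_i .
\]
Thus each coordinate contributes $a_i$ of its capacity to a pool, which is then divided in proportion to the $\varphi_i$. We have $J_i\geq0$ and $\sum_iJ_i=Sf$, and $J_i=0$ when $v_i=1$. Also, $\rho\geq\theta$, because $g\leq1/\theta$.

The zeros of $\Phi$ cause no difficulty. If $S\leq\bar p$, then at most $\lambda\ln k$ coordinates exceed $L$, so at least $k/2$ coordinates lie in $[1,L]$. On that interval $\varphi(t)$ is at least a positive multiple of $t-1$. Hence $1/\Phi$ is integrable on the region, and $\Phi$ is bounded away from $0$ on almost every line parallel to an axis. On these lines $J_i$ is Lipschitz, and $|\partial_iJ_i|$ is at most a multiple (depending on $k$) of $1+1/\Phi$. We may therefore integrate by parts line by line. In particular, for every Lipschitz function $\chi$ that vanishes on $[\bar p,\infty)$,
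\begin{equation}
\E[\chi(S)\kappa]=-\E[\chi'(S)S]. \label{eq:parts}
\end{equation}

\begin{lemma}
\label{l:div}For $n=k-1$ and $n=k$, almost everywhere on the region $S\leq\bar p$,
\[
\kappa\geq\alpha\bar p+\frac{k\rho}{200}.
\]
\end{lemma}

\begin{proof}
For a function $F$ of one variable let $\mathcal{D}F(t):=F'(t)-2F(t)/t$, so that $\partial_i(F(v_i)f)=f\cdot\mathcal{D}F(v_i)$. Since $\partial_i\rho=(a_i'-\rho\varphi_i')/\Phi$,
\begin{equation}
\kappa=\sum_i\mathcal{D}(t-a)(v_i)+\rho\sum_i\mathcal{D}\varphi(v_i)+\sum_i\frac{\varphi_i}{\Phi}(a_i'-\rho\varphi_i'). \label{eq:kappa}
\end{equation}
The function $\mathcal{D}(t-a)=-(1-\zeta)-t\zeta'$ is at least $-1$ and vanishes below $L_1$. So the first sum is at least $-S/L_1=-0.001\,\theta S$. The third sum is at least $-2-2\rho/\theta$.

For the second sum, note that $\mathcal{D}\varphi=\zeta\cdot(tg'-g)+t\zeta'g$. Below $L_1$ this equals $tg'-g$. Above $L_1$ it is at least $tg'-g-3/\theta$, because $|tg'-g|\leq1/\theta$ and $|t\zeta'|\leq2$. Above $L_1$, moreover, (\ref{eq:ode}) and $M(\theta)\leq1/\theta$ give $\theta tg\geq L_1-2/\theta=998/\theta$. Using (\ref{eq:ode}) again, we get in both cases
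\[
\mathcal{D}\varphi(t)\geq M(\theta)-t+0.996\,\theta tg(t).
\]
Since $\zeta$ is nonincreasing and $g$ is increasing,
\[
\Big(\sum_ia_i\Big)\Big(\sum_jv_jg_j\Big)-S\Phi=\frac12\sum_{i,j}v_iv_j(\zeta_i-\zeta_j)(g_j-g_i)\geq0,
\]
that is, $\rho\sum_jv_jg_j\geq S$. Altogether, (\ref{eq:kappa}) yields
\[
\kappa\geq0.995\,\theta S-2+\rho\Big(nM(\theta)-S-\frac2\theta\Big)\geq\alpha S+\rho\Big(\bar p-S+\frac{k}{200}\Big).
\]
The second inequality uses (\ref{eq:margins}) and $S/L\geq(k-1)/L\to\infty$. The result follows from $\rho\geq\alpha$.
\end{proof}

\subsection{The Revenue Bound}

From here on $n=k$ unless stated otherwise. Define
\begin{gather*}
D:=\E\big[\delta(V_1)\one_{V_1\leq2L_1}\big],\qquad W(v):=\sum_{i:\,v_i\leq L}v_iZ_i(v),\\
Q:=\{v:\ p+w\leq S(v)\leq p+w+1/\alpha\}.
\end{gather*}
The number $D$ measures the rounding loss, the symmetric function $W$ measures the value withheld in the low coordinates, and $Q$ is the strip in which the flow will end.

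Write $v_{(1)}\geq\dots\geq v_{(k)}$ for the ordered coordinates of $v$. Let $V^\circ$ be obtained from $V$ by lowering its largest coordinate to $\max\{V_{(2)},\,k\ln k\}$, if it exceeds this number. Put
\[
\Pi^*:=\E[\Pi(V^\circ)\mid S(V)\geq p],\qquad u(v):=(\Pi^*-\Pi(v))^+ .
\]

\begin{proposition}
\label{p:flow}There is an absolute constant $c>0$ such that, for large $k$,
\[
R(\mu;X)\leq p\cdot\PP[S\geq p]-ckD-\frac{1}{2\sqrt\lambda}\,\E[W\one_{S\geq p+w}]+\frac{\ln k}{\lambda^2}\,\E[u\one_Q].
\]
\end{proposition}

\begin{proof}
Let $\eta:=\lambda^{-1/2}$, and define the continuous function
\[
m(\sigma):=\begin{cases}1,&\sigma\leq p,\\ e^{-\alpha(\sigma-p)},&p\leq\sigma\leq p+w,\\ \lambda^{-3}\,(1-\alpha(\sigma-p-w))^+,&\sigma\geq p+w.\end{cases}
\]
Its translate $\tilde m(\sigma):=m(\sigma-1/\alpha)$ vanishes on $[\bar p,\infty)$ and satisfies $m\leq\tilde m$ and $|m'|\leq\alpha\tilde m$. Writing $m$ for $m(S)$, we apply Lemma \ref{l:flux} to
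\[
G_i:=m\cdot(\rho\varphi_i-a_i)-\eta(1-m)a_i .
\]
These functions are bounded, vanish for $v_i\geq2L_1$, and have the regularity that was checked above for $J_i$. They satisfy
\begin{equation}
(v_i+G_i)f=mJ_i+(1-m)(v_i-\eta a_i)f\geq mJ_i+v_if\one_{v_i>k\ln k}. \label{eq:dominate}
\end{equation}

\noindent$\bullet$ \textbf{Step 1.} \emph{Moving the mass.} Let
\[
\Delta:=\frac1f\sum_i\partial_i(mJ_i)=m\kappa+m'S .
\]
By Lemma \ref{l:div}, $\Delta=\kappa\geq\alpha p$ where $S<p$, and $\Delta=m\cdot(\kappa-\alpha S)\geq0$ where $p<S<p+w$. On $Q$ we have $\Delta\geq-\alpha\lambda^{-3}k\ln k\geq-\lambda^{-2}\ln k$. Above $Q$ we have $\Delta=0$.

Taking $\chi=m$ in (\ref{eq:parts}) gives $\E[\Delta]=0$. Taking for $\chi$ Lipschitz approximations of $\one_{\sigma<p}$ and of $\sigma\one_{\sigma<p}$, and using (\ref{eq:foc}), gives
\begin{equation}
\E[\kappa\one_{S<p}]=\PP[S\geq p],\qquad\E[S(1+\kappa)\one_{S<p}]=p\cdot\PP[S\geq p]. \label{eq:mass}
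\end{equation}
In particular, $\E[\Delta\one_{S\geq p}]=-\PP[S\geq p]$.

Let $\hat\Pi:=\Pi-(\Pi-\Pi^*)^+\one_{S\geq p}$. It equals $\Pi$ where $S<p$ and $\Pi^*-u$ where $S\geq p$. Since $\Pi-\hat\Pi$ is nondecreasing, integration by parts gives
\begin{align}
\sum_i\int mJ_i\,\dd_i\Pi&\geq\sum_i\int mJ_i\,\dd_i\hat\Pi=-\E[\hat\Pi\Delta]\notag\\
&\geq-\E[\Pi\kappa\one_{S<p}]+\Pi^*\,\PP[S\geq p]-\frac{\ln k}{\lambda^2}\,\E[u\one_Q]. \label{eq:low}
\end{align}
Next, fix $v_{-i}$ and let $t_0:=\max\{k\ln k,\ \max_{j\neq i}v_j\}$. The integral
\[
\int_{t_0}^\infty\big(\Pi(t,v_{-i})-\Pi(t_0,v_{-i})\big)\,t^{-2}\,\dd t
\]
is the sum of the jumps of $\Pi(\cdot,v_{-i})$ at points $t>t_0$, each multiplied by $1/t$. Therefore
\begin{align}
\sum_i\int v_if\one_{v_i>k\ln k}\,\dd_i\Pi&\geq\E[\Pi(V)-\Pi(V^\circ)]\notag\\
&\geq\E[\Pi\one_{S\geq p}]-\Pi^*\,\PP[S\geq p]. \label{eq:high}
\end{align}
Combining (\ref{eq:dominate}), (\ref{eq:low}), and (\ref{eq:high}), we obtain
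\begin{equation}
\E[\Pi]-\sum_i\int(v_i+G_i)f\,\dd_i\Pi\leq\E[\Pi(1+\kappa)\one_{S<p}]+\frac{\ln k}{\lambda^2}\,\E[u\one_Q]. \label{eq:step1}
\end{equation}

\noindent$\bullet$ \textbf{Step 2.} \emph{The gain from IR.} By Lemma \ref{l:ic}(i), (\ref{eq:mass}), and $\kappa\geq\alpha p$,
\[
\E[\Pi(1+\kappa)\one_{S<p}]\leq p\cdot\PP[S\geq p]-\alpha pk\,\E[\delta(V_1)\one_{S<p}].
\]
For $t\leq2L_1$, Lemma \ref{l:tilt}(iii) and (\ref{eq:margins}) give
\[
\PP[S<p\mid V_1=t]\geq\PP[S<p-2L_1]\geq L\,h_k(p)\,e^{-\theta_+(2L_1+L)}.
\]
The exponent is an absolute constant, and $h_k(p)\geq1/(2p)$. So there is an absolute constant $c>0$ such that
\begin{equation}
\E[\Pi(1+\kappa)\one_{S<p}]\leq p\cdot\PP[S\geq p]-2ckD. \label{eq:step2}
\end{equation}

\noindent$\bullet$ \textbf{Step 3.} \emph{The errors.} For $t\neq t'$ we have
\begin{equation}
0\leq t\cdot\frac{g(t)-g(t')}{t-t'}\leq\frac2\theta . \label{eq:slope}
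\end{equation}
Indeed, if $t'\geq t/2$ this follows from the bound on $g'$, and otherwise from the bound on $g$. By (\ref{eq:swap1}) and (\ref{eq:slope}),
\begin{align*}
\sum_i(\rho\varphi_i-a_i)Z_i&=\frac1\Phi\sum_{i,j:\,v_i>v_j}a_ia_j(g_i-g_j)(Z_i-Z_j)\\
&\leq\frac1\Phi\sum_{i,j:\,v_i\neq v_j}\delta(v_i)\,a_ia_j\,\frac{g_i-g_j}{v_i-v_j}\leq\frac{2\rho}{\theta}\sum_{i:\,v_i\leq2L_1}\delta(v_i).
\end{align*}
Next, $\partial_i(G_if)/f=\partial_iG_i-2G_i/v_i$, where
\[
\partial_iG_i=m'\cdot(\rho\varphi_i-a_i+\eta a_i)+m\cdot\Big(1-\frac{\varphi_i}{\Phi}\Big)(\rho\varphi_i'-a_i')-\eta(1-m)a_i' .
\]
We have $a_i\leq CL$, $\varphi_i\leq a_i/\theta$, $|m'|\leq\tilde m/L$, and $L\rho\geq0.99$. Therefore
\[
|\partial_i(G_if)|\leq C\,(L\rho\,\tilde m(S)+\eta)\,f\,\one_{v_i\leq2L_1}.
\]
Finally, $(1-m)\sum_ia_iZ_i\geq\frac12W\one_{S\geq p+w}$. By symmetry, the last two sums in Lemma \ref{l:flux} thus add up to at most
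\begin{equation}
Ck\,\E\big[\delta(V_k)\one_{V_k\leq2L_1}(L\rho\,\tilde m(S)+\eta)\big]-\frac\eta2\,\E[W\one_{S\geq p+w}]. \label{eq:step3}
\end{equation}

\noindent$\bullet$ \textbf{Step 4.} \emph{The errors are smaller than the gain.} Let $S_-$, $\rho_-$, and $\kappa_-$ be the quantities defined from the first $k-1$ coordinates. Where $S\leq\bar p$ we have $a_k\leq k/2\leq\sum_{i<k}a_i$, and so $\rho\,\tilde m(S)\leq2\rho_-\,\tilde m(S_-)$. The right-hand side is independent of $V_k$. By Lemma \ref{l:div} and (\ref{eq:parts}) in dimension $k-1$,
\[
\frac{k}{200}\,\E[\rho_-\tilde m(S_-)]\leq\E[\kappa_-\tilde m(S_-)]=\int_p^{\bar p}|\tilde m'(\sigma)|\,\sigma\,h_{k-1}(\sigma)\,\dd\sigma .
\]
By Lemma \ref{l:tilt}(iii) and (\ref{eq:margins}),
\[
\frac1p\geq h_k(p)\geq\int_1^2h_{k-1}(p-t)\,t^{-2}\,\dd t\geq\frac12e^{-2\theta_+}h_{k-1}(p),
\]
and hence $h_{k-1}(\sigma)\leq(3/p)\,e^{\theta_+(\sigma-p)}$ for $\sigma\geq p$. On $[p,\bar p]$ we also have $|\tilde m'(\sigma)|\leq\alpha e^{2-\alpha(\sigma-p)}$ and $\sigma\leq2p$. The integral over $[p,\bar p]$ is therefore at most
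\[
Ce^{(\theta_+-\alpha)w}=C\lambda^{0.12/0.98}\leq C\sqrt\lambda .
\]
Since $L/k=1/\lambda$, this gives $L\,\E[\rho_-\tilde m(S_-)]\leq C\eta$. So the first term of (\ref{eq:step3}) is at most $C\eta kD$, which is at most $ckD$ for large $k$. Substituting (\ref{eq:step1}), (\ref{eq:step2}), and (\ref{eq:step3}) into Lemma \ref{l:flux} proves the proposition.
\end{proof}

\section{Bounding the $u$-Term\label{s:u}}

It remains to compare the types in the strip $Q$ with the random type $V^\circ$. Here the symmetry of $\Pi$ is decisive. Two typical types are close to one another after their coordinates are sorted, and this saves a factor of almost $\ln k$ over a comparison coordinate by coordinate.

\begin{proposition}
\label{p:u}For large $k$,
\[
\E[u\one_Q]\leq\frac{C\lambda}{\ln k}\,\E[W\one_{S\geq p+w}]+D .
\]
\end{proposition}

\begin{proof}
Put $\ell:=\ln k$, $\varepsilon:=\ell^{-3}$, and $N:=\lceil\ell^{13}\rceil$. In this proof $x$ and $y$ denote points of $[1,\infty)^k$. Call $x$ \emph{modest} if $x_{(j)}\leq(1+\varepsilon)k/j$ for all $j\geq N$. Call $y$ \emph{rich} if $y_{(j)}\geq(1-\varepsilon)k/j$ for all $j\geq N$. Call a quantity \emph{negligible} if it tends to $0$ faster than every power of $1/k$. Since $\PP[S\geq p]\geq1/2$,
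\begin{equation}
u(y)\leq2\,\E\big[(\Pi(V^\circ)-\Pi(y))^+\big]. \label{eq:u}
\end{equation}

We need two facts about $V^\circ$. The variables $1/V_i$ are uniform, so $\E[V_{(j)}]=k/(j-1)$ for $j\geq2$. Also, $V^\circ_{(1)}\leq V_{(2)}+\min\{V_{(1)},k\ell\}$, and the last term has expectation at most $k(1+\lambda)$. As $\ln N\leq C\lambda$, this gives the first fact:
\begin{equation}
\E\Big[\sum_{j\leq2N}V^\circ_{(j)}\Big]\leq Ck\lambda . \label{eq:top}
\end{equation}
The number of coordinates of $V$ above $(1+\varepsilon)k/j$ is binomial with mean $j/(1+\varepsilon)$. By the Chernoff bound, the event $B$ that $V^\circ$ is not modest has probability at most $ke^{-\varepsilon^2N/6}$, which is negligible. For $t\geq k\ell$ we have $\PP[V^\circ_{(1)}>t]\leq k^2/t^2$, and so $\E[V^\circ_{(1)}\one_B]\leq t\,\PP[B]+k^2/t$. Taking for $t$ an arbitrarily high power of $k$ gives the second fact:
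\begin{equation}
\E[V^\circ_{(1)}\one_B]\text{ is negligible.} \label{eq:negl}
\end{equation}

\noindent$\bullet$ \textbf{Step 1.} \emph{A crude bound.} Let $S(y)\leq2k\ell$, and let $y_j$ be the smallest coordinate of $y$. Then $y_j\leq2\ell\leq L/2-1$. The interval $[L/2,L]$ has probability $1/L$ under $V_1$, so it contains a point $t$ with $\delta(t)\leq LD$. For every $i$ with $y_i>L$, (\ref{eq:swap2}) gives
\[
Z_i(y)\leq y_iZ_j(y)+LD\leq y_iW(y)+LD .
\]
The remaining $Z_i(y)$ add up to at most $W(y)$. So $\sum_iZ_i(y)\leq k^2(W(y)+D)$. By Lemma \ref{l:ic}(ii), for every $x$,
\begin{equation}
\Pi(x)-\Pi(y)\leq k^2x_{(1)}\,(W(y)+D), \label{eq:crude1}
\end{equation}
and then, by (\ref{eq:u}) and (\ref{eq:top}),
\begin{equation}
u(y)\leq k^4\,(W(y)+D). \label{eq:crude2}
\end{equation}

\noindent$\bullet$ \textbf{Step 2.} \emph{Rich types.} We show that if $y\in Q$ is rich and $x$ is modest, then
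\begin{equation}
\Pi(x)-\Pi(y)\leq\frac C\ell\Big(1+\frac1k\sum_{i\leq2N}x_{(i)}\Big)W(y). \label{eq:match}
\end{equation}
By symmetry we may assume that both vectors are in nonincreasing order. We construct a random rearrangement $x'$ of $x$ that exceeds $y$ in only a few positions.

Let $d:=\lfloor1/(4\varepsilon)\rfloor$ and $K:=\lceil k/\ell\rceil$. Let $I_1:=\{1,\dots,2N\}$. Let $I_2$ be a set of $K$ indices, consisting of all the multiples of $d$ in $(2N,k]$ together with some of the last $K$ indices. Choose an integer $j_0\in[\sqrt k,k/2]$ at random, with probability proportional to $1/j_0$. Let $P_1:=j_0+I_1$, and let $P_2$ be the set of the last $K$ positions. For $i\in I_1$, place $x_i$ in position $j_0+i$. Place the $x_i$ with $i\in I_2$ in the positions $P_2$, in uniformly random order. Place the other coordinates in the other positions, keeping their order.

We claim that $x_j'\leq y_j$ for $j\notin P_1\cup P_2$. Let $x_i$ be the coordinate placed in position $j$; then $i>2N$, and
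\[
i-j=|(I_1\cup I_2)\cap[1,i]|-|P_1\cap[1,j]| .
\]
The first term on the right is at least $2N$, and also at least $2N+(i-2N)/d-1$. The second term is either $0$ or $2N$. If it is $0$, then $i-j\geq i/d$. If it is $2N$, then $i\geq j\geq\sqrt k\geq4N+2d$, and so $i-j\geq i/(2d)$. In both cases $\max\{j,N\}\leq(1-2\varepsilon)i$, and hence
\[
y_j\geq y_{\max\{j,N\}}\geq\frac{(1-\varepsilon)k}{(1-2\varepsilon)i}\geq\frac{(1+\varepsilon)k}{i}\geq x_i ,
\]
as claimed. By Lemma \ref{l:ic}(ii),
\[
\Pi(x)-\Pi(y)=\Pi(x')-\Pi(y)\leq\sum_{j\in P_1\cup P_2}(x_j'-1)Z_j(y).
\]

Now take the expectation over the rearrangement. Every position $j$ that can appear in the sum satisfies $j\geq\sqrt k$, so that $k/(2j)\leq y_j\leq S(y)/\sqrt k\leq L$. For $i\in I_1$, the probability that $x_i$ is placed in position $j$ is at most $C/(j\ell)\leq Cy_j/(k\ell)$. Thus $P_1$ contributes at most $CW(y)\sum_{i\leq2N}x_i/(k\ell)$. As $x$ is modest, the $x_i$ at the multiples of $d$ in $I_2$ add up to at most $Ck\ell/d\leq Ck/\ell^2$, and each of the last $K$ coordinates is at most $1+C/\ell$. So for $j\in P_2$ the expectation of $x_j'-1$ is at most $C/\ell$, and $P_2$ contributes at most $CW(y)/\ell$. This proves (\ref{eq:match}).

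In (\ref{eq:u}), use (\ref{eq:match}) when $V^\circ$ is modest and (\ref{eq:crude1}) when it is not. By (\ref{eq:top}) and (\ref{eq:negl}),
\begin{equation}
u(y)\leq\frac{C\lambda}{\ell}\,W(y)+\frac D2\qquad\text{for every rich }y\in Q. \label{eq:rich}
\end{equation}

\noindent$\bullet$ \textbf{Step 3.} \emph{The other types.} A type that is not rich has too few coordinates above some threshold. Raising a small number of its coordinates leads to far more likely types, for which the crude bound suffices.

For $j\geq N$, let $Q_j$ be the set of $y\in Q$ for which $j$ is the first index at which richness fails. Fix $j$ with $Q_j\neq\emptyset$, and put $t:=(1-\varepsilon)k/j$ and $n:=\lceil\ell^5\rceil$. Then $1<t\leq k/N\leq L$. For $y\in Q_j$, the number $\nu$ of coordinates that are at least $t$ satisfies $\nu<j<(1-\varepsilon)k$. Choose $n$ of the other $k-\nu$ coordinates uniformly at random, and replace them by independent draws of $V_1$ conditioned on $[t,2t/\varepsilon]$. Call the result $y'$. Then $y'\geq y$ and
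\[
p+w\leq S(y')\leq k\ell+2nt/\varepsilon\leq2k\ell .
\]
By Lemma \ref{l:ic}(ii), the expectation of $\Pi(y')-\Pi(y)$ given $y$ is at most
\begin{equation}
\frac{n}{\varepsilon k}\cdot\frac{2t}{\varepsilon}\sum_{i:\,y_i<t}Z_i(y)\leq\frac{2n}{\varepsilon^2N}\,W(y)\leq\frac{W(y)}{\ell}. \label{eq:raise}
\end{equation}

Consider the image of the measure $f\one_{Q_j}$ under $y\mapsto y'$. A point $y'$ with $\nu+n$ coordinates that are at least $t$ can be reached through at most $\binom{\nu+n}{n}$ sets of replaced coordinates. Hence the density of the image at $y'$, divided by $f(y')$, is at most
\[
\frac{\binom{\nu+n}{n}}{\binom{k-\nu}{n}}\left(\frac{\PP[V_1<t]}{\PP[t\leq V_1\leq2t/\varepsilon]}\right)^n\leq\left(\frac{j+n}{k-j-n}\cdot\frac{t-1}{1-\varepsilon/2}\right)^n .
\]
Since $n\leq\varepsilon j/10$, we have $j+n\leq(1-0.9\varepsilon)k/t$ and $k-j-n\geq k(t-1)/t$. The last expression is therefore at most $(1-0.4\varepsilon)^n\leq e^{-0.4\ell^2}$.

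Now $u(y)\leq\Pi(y')-\Pi(y)+u(y')$. By (\ref{eq:raise}), and by (\ref{eq:crude2}) applied to $y'$,
\[
\E[u\one_{Q_j}]\leq\frac1\ell\,\E[W\one_{Q_j}]+k^4e^{-0.4\ell^2}\big(\E[W\one_{S\geq p+w}]+D\big).
\]
The sets $Q_j$ are disjoint, there are at most $k$ of them, and $k^5e^{-0.4\ell^2}$ is negligible. Adding over $j$ and using (\ref{eq:rich}) on the rest of $Q$ completes the proof.
\end{proof}

\section{Completing the Proof\label{s:complete}}

We can now prove the Main Result. Recall that $\beta_k=\BRev(V)/k$, by (\ref{eq:beta}).

\begin{theorem}
\label{th:main}There is an integer $k_0$ such that, for every $k\geq k_0$ and every $k$-good random valuation $X$ with independent goods,
\[
\Rev(X)\leq\beta_k\,\SRev(X),
\]
with equality when $X=V$. Moreover, $\beta_k=\ln k-\ln\ln\ln k-\gamma+o(1)$ as $k\to\infty$.
\end{theorem}

\begin{proof}
For rounded goods with $\sum_ir_i=k$ and any mechanism $\mu$, Propositions \ref{p:flow} and \ref{p:u} give
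\[
R(\mu;X)\leq p\cdot\PP[S\geq p]-\Big(ck-\frac{\ln k}{\lambda^2}\Big)D-\Big(\frac{1}{2\sqrt\lambda}-\frac C\lambda\Big)\E[W\one_{S\geq p+w}].
\]
Both expressions in parentheses are positive for large $k$, and $D,W\geq0$. Put $\beta:=p\cdot\PP[S\geq p]/k$. By Lemma \ref{l:reduce}, $\Rev(X)\leq\beta\,\SRev(X)$ for any $k$ independent goods. Apply this to $V$, for which $\SRev(V)=k$:
\[
k\beta\leq\BRev(V)\leq\Rev(V)\leq k\beta .
\]
Hence $\beta=\beta_k$ and $\Rev(V)=k\beta_k$. The expansion of $\beta_k$ follows from Lemma \ref{l:price}, since $\ln L=\ln k-\ln\ln\ln k$.
\end{proof}

Although the optimal revenue is not monotonic in general, for large $k$ the dominance argument of the Introduction thus gives the right answer when the one-good revenues have a common bound.

\begin{corollary}
Let $k\geq k_0$. If $X$ consists of $k$ independent goods with $\Rev(X_i)\leq1$ for all $i$, then
\[
\Rev(X)\leq\Rev(V)=\BRev(V).
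\]
\end{corollary}

\noindent\textbf{Remark.} The goods $V_i$ are identically distributed, and they are weakly regular in the sense of Hart and Reny (2019), their virtual valuation being constant. A bundle price is a deterministic and monotonic mechanism. For $k\geq k_0$, the \textsc{gfor} of separate selling is therefore $1/\beta_k$ under any combination of these restrictions on the goods and on the benchmark.

\appendix

\section{Appendix: The Equal-Revenue Bundle\label{s:appendix}}

\begin{proof}[Proof of Lemma \ref{l:tilt}]
(i) Let $\Lambda(\theta):=\E[e^{-\theta V_1}]$. Then $-\Lambda'(\theta)=\int_1^\infty t^{-1}e^{-\theta t}\,\dd t$ is the exponential integral, which equals $\ln(1/\theta)-\gamma+O(\theta)$. Integrating gives
\[
\Lambda(\theta)=1-\theta\,(\ln(1/\theta)-\gamma+1)+O(\theta^2).
\]
As $M=-\Lambda'/\Lambda$, this proves (i). It also shows that
\begin{equation}
\ln\Lambda(\theta)=-\theta\,(M(\theta)+1+o(1))\quad\text{as }\theta\to0. \label{eq:laplace}
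\end{equation}

(ii) The integrand in the definition of $g$ changes sign once, from negative to positive, and its integral over $[1,\infty)$ is $0$. So $g(1)=0$ and $g\geq0$. Since $(\tau-M(\theta))\tau^{-2}<1/t$ for $\tau\geq t$, we have $g<1/\theta$. Differentiation gives (\ref{eq:ode}), which shows that $g'$ is bounded. Differentiating (\ref{eq:ode}) gives $(e^{-\theta t}g')'=-e^{-\theta t}(1-\theta g)/t$, and hence
\[
g'(t)=\int_t^\infty e^{-\theta(\tau-t)}\,\frac{1-\theta g(\tau)}{\tau}\,\dd\tau\in\Big(0,\frac{1}{\theta t}\Big].
\]

(iii) Work with $n$ coordinates. Let $\xi(t):=tg(t)$ and $\Xi:=\sum_i\xi(v_i)$, and consider the vector field $F$ with components $F_i:=\xi(v_i)f/\Xi$. These add up to $f$, and $F_i=0$ when $v_i=1$. Where $S>nM(\theta)$ we have $\Xi>0$, and (\ref{eq:ode}) and $\xi'\geq0$ give
\[
\frac{\operatorname{div}F}{f}=\frac{nM(\theta)-S}{\Xi}+\theta-\frac{1}{\Xi^2}\sum_i\xi(v_i)\xi'(v_i)\leq\theta .
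\]
For every smooth $\chi\geq0$ with compact support in $(nM(\theta),\infty)$, it follows that
\[
0=\int\operatorname{div}(\chi(S)F)\,\dd v\leq\int(\chi'+\theta\chi)\,h_n\,\dd\sigma=\int(e^{\theta\sigma}\chi)'\,e^{-\theta\sigma}h_n\,\dd\sigma .
\]
Since $h_n$ is continuous, $e^{-\theta\sigma}h_n(\sigma)$ is nonincreasing on $[nM(\theta),\infty)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:price}]
For a fixed real $y$ put $\sigma_y:=k(\ln L-\gamma+y)$ and $\theta:=e^{-y}/L$. Then $k\theta=e^{-y}\lambda$ and $kM(\theta)=\sigma_y+o(k)$. By Markov's inequality and (\ref{eq:laplace}),
\begin{equation}
\PP[S\leq\sigma_y]\leq e^{\theta\sigma_y}\Lambda(\theta)^k=(\ln k)^{-e^{-y}+o(1)}. \label{eq:upper}
\end{equation}
Now let $y>0$. Under the product of the tilted distributions, $S$ has mean $\sigma_y+o(k)$ and variance at most $k/(\theta\Lambda(\theta))=o(k^2)$, so it lies in $[\sigma_0,\sigma_{2y}]$ with probability at least $1/2$. The density of the original distribution with respect to the tilted one is $e^{\theta S}\Lambda(\theta)^k$. Therefore
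\begin{equation}
\PP[S\leq\sigma_{2y}]\geq\tfrac12e^{\theta\sigma_0}\Lambda(\theta)^k=(\ln k)^{-(1+y)e^{-y}+o(1)}. \label{eq:lower}
\end{equation}

Let $\Gamma(\sigma):=\sigma\cdot\PP[S\geq\sigma]$, and note that all the prices considered are $(1+o(1))k\ln k$. Since $e^y>1$, (\ref{eq:upper}) applied to $-y$ gives $\Gamma(\sigma_{-y})=\sigma_{-y}-o(k)$. Since $(1+y)e^{-y}<1$, (\ref{eq:lower}) gives $(\Gamma(\sigma_{2y})-\sigma_{2y})/k\to-\infty$. Also, $\Gamma(\sigma_{-2y})\leq\sigma_{-2y}$. For large $k$, the maximum of $\Gamma$ on $[\sigma_{-2y},\sigma_{2y}]$ is thus larger than $\sigma_{-2y}$ and is attained at an interior point $p$. There $\Gamma'(p)=0$, which is (\ref{eq:foc}), and
\[
\sigma_{-2y}\leq\Gamma(p)\leq p\leq\sigma_{2y}.
\]
This holds for every fixed $y>0$. Letting $y$ tend to $0$ sufficiently slowly as $k\to\infty$ completes the proof.
\end{proof}

\section*{References}
\addcontentsline{toc}{section}{References}
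\begin{list}{}{\leftmargin 1.8em \itemindent -1.8em}

\item Babaioff, M., N. Immorlica, B. Lucier, and S. M. Weinberg (2020), ``A Simple and Approximately Optimal Mechanism for an Additive Buyer,'' \emph{Journal of the ACM} 67; \emph{arXiv} 1405.6146.

\item Babaioff, M., N. Nisan, and A. Rubinstein (2018), ``Optimal Deterministic Mechanisms for an Additive Buyer,'' \emph{EC 2018}; \emph{arXiv} 1804.06867.

\item Bergemann, D., B. Brooks, and S. Morris (2015), ``The Limits of Price Discrimination,'' \emph{American Economic Review} 105, 921--957.

\item Cai, Y., N. R. Devanur, and S. M. Weinberg (2016), ``A Duality Based Unified Approach to Bayesian Mechanism Design,'' \emph{STOC 2016}, 926--939.

\item Daskalakis, C., A. Deckelbaum, and C. Tzamos (2017), ``Strong Duality for a Multiple-Good Monopolist,'' \emph{Econometrica} 85, 735--767.

\item Derakhshan, M., E. Ryu, S. M. Weinberg, and E. Xue (2024), ``Settling the Competition Complexity of Additive Buyers over Independent Items,'' \emph{arXiv} 2403.03937.

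\item Giannakopoulos, Y. and J. Hahn (2026), ``On the Power of Determinism in Multi-Item Auctions,'' \emph{arXiv} 2609.35711.

\item Haghpanah, N. and J. Hartline (2014), ``Multi-dimensional Virtual Values and Second-degree Price Discrimination,'' \emph{arXiv} 1404.1341.

\item Hart, S. and N. Nisan (2017), ``Approximate Revenue Maximization with Multiple Items,'' \emph{Journal of Economic Theory} 172, 313--347.

\item Hart, S. and P. J. Reny (2015), ``Maximal Revenue with Multiple Goods: Nonmonotonicity and Other Observations,'' \emph{Theoretical Economics} 10, 893--922.

\item Hart, S. and P. J. Reny (2019), ``The Better Half of Selling Separately,'' \emph{ACM Transactions on Economics and Computation} 7; \emph{arXiv} 1712.08973.

\item Huang, Y. (2026), ``A Bulow--Klemperer Theorem for Bundling and Improved Approximation Bounds for Simple Auctions,'' \emph{arXiv} 2610.24973.

\item Li, X. and A. C.-C. Yao (2013), ``On Revenue Maximization for Selling Multiple Independently Distributed Items,'' \emph{Proceedings of the National Academy of Sciences} 110, 11232--11237.

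\item Myerson, R. B. (1981), ``Optimal Auction Design,'' \emph{Mathematics of Operations Research} 6, 58--73.

\item Stein, C. (1986), \emph{Approximate Computation of Expectations}, Institute of Mathematical Statistics.

\end{list}

\end{document}
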